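\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\newcommand{\cZ}{\mathcal Z}
\newcommand{\cY}{\mathcal Y}

\title{A Short Proof of Optimal Stability for Expert Systems\\ with Uncertain Task Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the type of a task is uncertain, each failed attempt by an expert changes what a platform believes about it. Shah, Gulikers, Massouli\'e and Vojnovi\'c characterized the throughput of such a platform, for finitely many experts, countably many possible beliefs, Poisson arrivals and exponential attempt times. It can be stabilized if certain flow equations have a solution leaving spare capacity at every expert, and only if they have a solution overloading no expert. Their proof truncates the set of beliefs and analyzes a backpressure policy.

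We give a proof with no truncation and no Lyapunov function. Tasks are routed at random, in proportion to the flow, to one first-come first-served queue per expert. The result is a classical product-form network, whose stationary distribution we verify in two lines. This argument covers general feedback. It also gives a stationary regime without the original assumption that some expert can solve every type with positive probability. Under that assumption, and for binary feedback, we add a separate short proof that the original backpressure policy is throughput optimal.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A question posted on a Q\&A site, or a job offered on a labour platform, seldom comes with an exact description of the skills it requires. The platform learns about it by showing it to experts and seeing who fails. Expert time is scarce, so this learning limits the rate at which tasks can be resolved.

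Shah, Gulikers, Massouli\'e and Vojnovi\'c \cite{SGMV} model such a platform as a queueing system in which each task carries a posterior distribution over its type. Their main theorem describes the sustainable arrival rates by linear constraints on the flow of tasks from one posterior to another. There may be infinitely many posteriors, while the spare capacity is finite. To handle this they keep separate queues for finitely many posteriors, merge the rest into a virtual queue, and run a backpressure policy with two modes. Stability then follows from a quadratic drift computation, a comparison lemma, a Foster-type theorem and a renewal argument. The proof needs an expert who has a positive success probability on every type, an assumption which they expected to be unnecessary.

Two questions arise:
\begin{itemize}[noitemsep]
\item Can a solution of the flow constraints be turned directly into a stable policy?
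\item Does the theorem hold without the all-round expert?
\end{itemize}
The answer to both is yes. The idea is to keep one queue for each \emph{expert}, instead of one for each posterior. In this model the duration of an attempt depends only on the expert. First-come first-served (FCFS) queues with random routing therefore form a network of the kind solved by Kelly \cite{Kel75} and by Baskett, Chandy, Muntz and Palacios \cite{BCMP75}. The product formula is theirs. What we add is the observation that it settles this problem. We check the formula directly, so no result on queueing networks is assumed.

The paper contains the following results.
\begin{itemize}[noitemsep]
\item We prove both directions of the main theorem \cite[Theorem 1]{SGMV} and of its extension to general feedback \cite[Theorem 4]{SGMV}. The whole proof is in Section~\ref{proof:main}.
\item We obtain a stationary regime without the all-round expert, under a non-preemptive policy with an explicit stationary distribution. That expert is used only to clear an arbitrary initial backlog.
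\item With the all-round expert and binary feedback, we give an independent short proof of the backpressure theorem \cite[Theorem 2]{SGMV}, for the policy as defined there.
\end{itemize}

Section~\ref{sec:system} recalls the model, and Section~\ref{sec:stability} states the policies and theorems. Section~\ref{sec:case} works through an example, and Section~\ref{sec:feedback} treats general feedback. Sections~\ref{sec:related} and~\ref{sec:conc} discuss earlier work and conclude. The proofs are collected in Section~\ref{sec:proofs}.

\section{Problem Setting}
\label{sec:system}

We use the model of \cite{SGMV}. There are finite sets $C$ of task types and $S$ of servers, or experts. An attempt by server $s$ on a task of type $c$ succeeds with probability $p_{s,c}$, independently of other attempts. A task leaves at its first success.

\subsection{A Single Task}

The true type of a task is hidden. The platform knows its conditional distribution $z=(z_c)_{c\in C}$, called the \emph{mixed type}. The probability that server $s$ fails on the task, and the mixed type after such a failure, are
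\[
\psi_s(z)=\sum_{c}z_c(1-p_{s,c}),\qquad
\phi_s(z)=\left(\frac{z_c(1-p_{s,c})}{\psi_s(z)}\right)_{c\in C},
\]
with $\phi_s(z)=z$ if $\psi_s(z)=0$. Mixed types lie in a countable set $\cZ$ that is closed under every $\phi_s$. Let
\[
P_s(z,z')=\psi_s(z)\,\mathbf 1\{\phi_s(z)=z'\}
\]
be the probability that the attempt fails and leaves mixed type $z'$. Thus $\sum_{z'}P_s(z,z')=\psi_s(z)$.

\subsection{Online Task Arrivals}

Tasks arrive in a Poisson process of rate $\lambda>0$, with independent mixed types of law $(\pi_z)_{z\in\cZ}$. Attempts by server $s$ take independent exponential times of rate $\mu_s>0$. A policy assigns tasks to servers using the observed past and, possibly, independent randomness. It may preempt attempts and may give one task to several servers.

Let $N_z(t)$ be the number of tasks of mixed type $z$ at time $t$, and let $N(t)=(N_z(t))_{z\in\cZ}$. Let $z(s,t)$ be the mixed type on which $s$ is working, or a dummy symbol if $s$ is idle. As in \cite[Section 2.2]{SGMV}, the system is \emph{stable} under a policy if it has a time-stationary regime. This means that it can be started, with finitely many tasks, so that the process $(N(t),(z(s,t))_{s\in S})$ is stationary.

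\section{Optimal Stability}
\label{sec:stability}

A \emph{flow} is a family of non-negative numbers $\nu=(\nu_{s,z})_{s\in S,z\in\cZ}$ such that, with $\nu_z=\sum_s\nu_{s,z}$,
\begin{equation}\label{eq:flow}
\lambda\pi_z+\sum_{r\in S,\,u\in\cZ}\nu_{r,u}P_r(u,z)=\nu_z\qquad\text{for all }z\in\cZ.
\end{equation}
Here $\nu_{s,z}$ stands for the rate at which $s$ completes attempts on mixed type $z$. The \emph{load} of server $s$ is
\[
\rho_s=\frac1{\mu_s}\sum_{z\in\cZ}\nu_{s,z}.
\]
In \cite{SGMV} the capacity constraint is written $\sum_z\nu_{s,z}+\delta_s\le\mu_s$. It holds for some $\delta_s>0$ exactly when $\rho_s<1$, and for some $\delta_s\ge0$ exactly when $\rho_s\le1$.

\begin{definition}[Route($\nu$) policy]
For each $z$ let $(q_{s,z})_{s\in S}$ be a probability vector with $\nu_{s,z}=\nu_zq_{s,z}$; it is arbitrary if $\nu_z=0$. Each server works through its own FCFS queue. A task that has just arrived or has just been attempted without success, and now has mixed type $z$, joins the tail of queue $s$ with probability $q_{s,z}$.
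\end{definition}

Under this policy the system is a continuous-time Markov chain with countably many states $x=(x_s)_{s\in S}$, where $x_s=(x_s(1),\dots,x_s(|x_s|))$ lists the mixed types in queue $s$ from head to tail. Set
\[
W(x)=\prod_{s\in S}\prod_{i=1}^{|x_s|}\frac{\nu_{s,x_s(i)}}{\mu_s}.
\]

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:system} the following hold.
\begin{enumerate}[label=(\alph*),noitemsep]
\item If $\nu$ is a flow with $\rho_s<1$ for all $s$, then the system is stable under Route($\nu$). The chain has the stationary distribution $W(x)\prod_s(1-\rho_s)$, and its empty state is positive recurrent.
\item If the system is stable under some policy, then there is a flow with $\rho_s\le1$ for all $s$.
\end{enumerate}
\end{theorem}

This gives \cite[Theorem 1]{SGMV} without its hypothesis that
\begin{equation}\label{eq:allround}
\text{some server $s_0$ satisfies}\quad d:=\mu_{s_0}\min_c p_{s_0,c}>0.
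\end{equation}
Like the original, it leaves the boundary case open. Under the distribution in (a) the queue lengths are independent and geometric, and the mean number of tasks is $\sum_s\rho_s/(1-\rho_s)$.

One cannot always empty the system from an arbitrary initial backlog, since this might contain a task that nobody can solve. When \eqref{eq:allround} holds as well as the hypothesis of (a), the idle periods of Route($\nu$) suffice to clear any finite backlog in finite expected time. We show this at the end of Section~\ref{proof:main}.

Shah et al.\ caution against static policies, meaning those that reserve a fixed share of capacity for each mixed type. The slack is then spread over infinitely many queues. Route($\nu$) fixes only the routing. Each server gives its full capacity to the task at the head of its queue, so only the total load $\rho_s$ matters.

The policy used in \cite{SGMV} is of interest in itself, because it responds to backlogs and does not consult the flow while running. To recall it, fix a finite set $\cY\subseteq\cZ$. A task is an \emph{overflow} task from the first moment its mixed type lies outside $\cY$. Let $X$ count the overflow tasks, and let $\tilde N_z$, for $z\in\cY$, count the other tasks of mixed type $z$. For all $s\in S$ and $z\in\cZ$ put
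\[
h(z)=\begin{cases}\tilde N_z,&z\in\cY,\\ X,&z\notin\cY,\end{cases}
\qquad
w_{s,z}=h(z)-\psi_s(z)h(\phi_s(z)).
\]
Let $M_s=\max\{w_{s,z}:z\in\cY,\ \tilde N_z>0\}$, with $\max\emptyset=-\infty$, and let $\kappa=\min_c\sum_s\mu_sp_{s,c}$.

\begin{definition}[Backpressure($\cY$) policy \cite{SGMV}]
If $\sum_s\mu_sM_s\ge\kappa X$, each server $s$ takes a non-overflow task whose mixed type attains $M_s$, with any fixed rule for ties. Otherwise each server takes a uniformly random overflow task. The choices are made afresh after every arrival and every completed attempt.
\end{definition}

The numbers of overflow and non-overflow tasks of each mixed type then form a Markov chain. The next statement is \cite[Theorem 2]{SGMV}. It is not needed for Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:BP}
Assume \eqref{eq:allround}, and suppose there is a flow with $\rho_s<1$ for all $s$. Then there is a finite $\cY\subseteq\cZ$ such that Backpressure($\cY$) empties the system in finite expected time from every state. In particular, the system is stable under this policy.
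\end{theorem}

For this we keep the quadratic Lyapunov function of \cite{SGMV}. The saving comes from defining $h$ on all of $\cZ$ and summing it against the untruncated equations \eqref{eq:flow}.

\section{Asymmetric($a$) Systems: An Example}
\label{sec:case}

The Asymmetric($a$) system of \cite{SGMV}, with $0<a<1$, has two types and two servers of unit rate. Both servers always solve type $c_1$. Type $c_2$ is solved with probability $a$ by $s_1$ and never by $s_2$. New tasks have mixed type $(\frac12,\frac12)$, and any failure reveals type $c_2$.

Send a fraction $b$ of the new tasks to $s_1$ and the rest to $s_2$, and send every failed task to $s_1$. Solving \eqref{eq:flow} gives
\[
\rho_{s_1}=\lambda\,\frac{1+ab}{2a},\qquad \rho_{s_2}=\lambda(1-b).
\]
With $b=\max\{0,(2a-1)/(3a)\}$, both loads are below one exactly when $\lambda<\min\{2a,\,3a/(a+1)\}$. This is the optimal threshold found in \cite[Proposition 1]{SGMV}. By Theorem~\ref{thm:main}, two FCFS queues and one biased coin achieve it.

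\section{General Feedback Structure}
\label{sec:feedback}

In \cite[Section 6]{SGMV}, a server $s$ that fails on type $c$ also reports an element $f$ of a countable set, with known probability $\beta_{s,c}(f)$. For a task of mixed type $z$, the probability of a failure with report $f$ and the resulting posterior are, by Bayes' rule,
\[
\xi_s(z,f)=\sum_cz_c(1-p_{s,c})\beta_{s,c}(f),\qquad
\phi_s(z,f)=\left(\frac{z_c(1-p_{s,c})\beta_{s,c}(f)}{\xi_s(z,f)}\right)_{c\in C}.
\]
Reports of probability zero are ignored, and $\cZ$ is taken to be closed under these updates.

\begin{theorem}\label{thm:feedback}
Theorem~\ref{thm:main} holds in this model, with $P_s(z,z')=\sum_{f:\,\phi_s(z,f)=z'}\xi_s(z,f)$ in \eqref{eq:flow}.
\end{theorem}

This gives \cite[Theorem 4]{SGMV} without assumption \eqref{eq:allround}. No new argument is required, because the proof of Theorem~\ref{thm:main} never uses the particular form of $P_s$.

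\section{Related Work}
\label{sec:related}

The model, the flow conditions and the Backpressure($\cY$) policy are due to Shah et al.\ \cite{SGMV}, and theirs is the only earlier proof of the stability theorem that we know. Our numbering and comparisons refer to the arXiv version of their paper. They obtain necessity by a brief appeal to ergodicity; our proof of Theorem~\ref{thm:main}(b) writes out the same idea, using stationarity alone. They also analyze a discretized backpressure policy and greedy and random policies, which we do not revisit.

\emph{Product-form networks} go back to Jackson \cite{Jac57}. The formula for FCFS queues with several classes and class-independent exponential service is due to Kelly \cite{Kel75} and Baskett et al.\ \cite{BCMP75}; see also \cite{Kel79}. Our verification is the usual partial balance argument of that literature, with mixed types as the classes. Having countably many classes makes no difference to it, and we claim no novelty for the calculation.

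In \emph{constrained queueing systems}, backpressure and its quadratic drift analysis were introduced by Tassiulas and Ephremides \cite{TaE92}, and our proof of Theorem~\ref{thm:BP} follows their pattern. Walton \cite{Wal14} and Bramson, D'Auria and Walton \cite{BDW14} showed that switched networks with given routes can be scheduled with maximal stability without per-class queues. Theorem~\ref{thm:main} is in the same spirit.

\section{Conclusion}
\label{sec:conc}

The flow equations of a task-expert system are the traffic equations of a product-form network. Hence any flow that leaves spare capacity at every expert already describes a stable policy, even when there are infinitely many mixed types.

The argument relies on exponential attempt times whose rate depends only on the expert, as assumed in \cite{SGMV}, and the policy must be given a flow. It would be interesting to learn the routing probabilities online while keeping one queue per expert.

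\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main} and Theorem~\ref{thm:feedback}}
\label{proof:main}

We use one textbook fact about Markov chains with countably many states and bounded jump rates (see, e.g., \cite{Bre99}). A probability distribution that solves the balance equations is stationary, and every state to which it gives positive mass is positive recurrent.

\paragraph{Sufficiency.}
For a state $y$, write $(s,z)y$ and $y(s,z)$ for the states obtained by inserting a task of mixed type $z$ at the head and at the tail of queue $s$, respectively. The transitions under Route($\nu$) are
\[
\begin{array}{lll}
\text{arrival:}& y\to y(s,z)&\text{at rate }\lambda\pi_z\,q_{s,z},\\[2pt]
\text{failure:}& (r,u)y\to y(s,z)&\text{at rate }\mu_rP_r(u,z)\,q_{s,z},\\[2pt]
\text{success:}& (r,u)y\to y&\text{at rate }\mu_r(1-\psi_r(u)).
\end{array}
\]
A failure that leaves the state unchanged is counted on both sides of the balance equation. The total rate out of a state $x$ is then $\lambda+\sum_{s:|x_s|>0}\mu_s$, which is bounded. By the definition of $W$,
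\[
\mu_sW\big((s,z)y\big)=\mu_sW\big(y(s,z)\big)=\nu_{s,z}W(y).
\]

We compute the flux into $x$ under $W$. Successes contribute
\begin{equation}\label{eq:bal1}
W(x)\sum_{r,u}\nu_{r,u}\big(1-\psi_r(u)\big)=\lambda W(x),
\end{equation}
where the equality is \eqref{eq:flow} summed over $z$; the sums are finite because $\sum_z\nu_z\le\sum_s\mu_s$.

Every other transition into $x$ places a task at the tail of a queue $s$ with $|x_s|>0$. For each such $s$ there is a unique pair $y,z$ with $x=y(s,z)$. By \eqref{eq:flow}, the arrivals and failures that place this task contribute
\begin{equation}\label{eq:bal2}
W(y)\Big(\lambda\pi_z+\sum_{r,u}\nu_{r,u}P_r(u,z)\Big)q_{s,z}=W(y)\,\nu_{s,z}=\mu_sW(x).
\end{equation}

Adding \eqref{eq:bal1} to the sum of \eqref{eq:bal2} over the nonempty queues gives the flux out of $x$. So $W$ solves the balance equations. Its total mass is
\[
\sum_xW(x)=\prod_s\sum_{n\ge0}\rho_s^{\,n}=\prod_s\frac1{1-\rho_s}<\infty,
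\]
and the empty state has weight $1$. This proves (a).

\paragraph{Necessity.}
Take a stationary regime and put $\nu_{s,z}=\mu_s\Pr(z(s,0)=z)$. Then $\rho_s\le1$. By stationarity, $\nu_{s,z}$ is the expected number of attempts that $s$ completes on mixed type $z$ during $(0,1]$. Given the past, each of them fails and produces mixed type $z'$ with probability $P_s(z,z')$. The two sides of \eqref{eq:flow} are therefore the expected numbers of entries to and exits from mixed type $z$ during $(0,1]$, where a failure that preserves $z$ counts as both. Both sides are finite, so $D=N_z(1)-N_z(0)$ is integrable and their difference is $\mathbb E D$.

The variables $D_j=\min\{N_z(1),j\}-\min\{N_z(0),j\}$ have mean zero by stationarity. They satisfy $|D_j|\le|D|$ and tend to $D$ as $j\to\infty$. Dominated convergence gives $\mathbb ED=0$, which proves (b). \qed

\paragraph{Remark on an initial backlog.}
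Assume \eqref{eq:allround} and the hypothesis of (a), and let $n$ tasks of arbitrary mixed types be present at time $0$. Set them aside and run Route($\nu$) on the later arrivals. Let $s_0$ attempt the set-aside tasks only while all queues are empty, stopping at the next arrival. The queues are unaffected, so by (a) time splits into i.i.d.\ cycles of finite mean, each starting with an empty period. During that period successes occur at rate at least $d$ while any backlog remains. Whatever the past, the period therefore clears the backlog with probability at least $(d/(\lambda+d))^n$. The number of cycles needed is a stopping time of finite mean, and by Wald's identity the system empties in finite expected time.

\subsection{Proof of Theorem~\ref{thm:BP}}
\label{proof:BP}

Let $\rho=\max_s\rho_s<1$ and $\mu=\sum_s\mu_s$. We have $\kappa\ge d>0$, and every mixed type $z$ satisfies
\begin{equation}\label{eq:kappa}
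\sum_s\mu_s(1-\psi_s(z))=\sum_cz_c\sum_s\mu_sp_{s,c}\ge\kappa .
\end{equation}
Choose a nonempty finite set $\cY_0\subseteq\cZ$ and an integer $k\ge1$ such that, with $\eta=\sum_{z\notin\cY_0}\nu_z$,
\[
\gamma:=(1-\rho)\kappa-\eta-\mu/k>0 .
\]
Let $\cY=\{\phi_s^j(z):z\in\cY_0,\ s\in S,\ 0\le j<k\}$, where $\phi_s^j$ is the $j$th iterate of $\phi_s$. The policy can make a server work when $M_s$ is negative, and enlarging $\cY_0$ to $\cY$ will limit the resulting loss.

Write $Q$ for the generator of the chain, and define
\begin{align*}
L&=\tfrac12\Big(X^2+\sum_{z\in\cY}\tilde N_z^2\Big),&
H&=\max\Big\{X,\ \max_{z\in\cY}\tilde N_z\Big\},\\
A&=\lambda\sum_{z\in\cZ}\pi_zh(z),&
G&=\max\Big\{\sum_s\mu_sM_s,\ \kappa X\Big\}.
\end{align*}
Each event raises at most one counter by one and lowers at most one by one, so the second-order part of the change in $L$ is at most $1$. The first-order part has drift $A$ from arrivals. From service it has drift $-\sum_s\mu_sM_s$ in the first mode of the policy and, by \eqref{eq:kappa} averaged over the overflow tasks, at most $-\kappa X$ in the second. Hence
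\begin{equation}\label{eq:drift}
QL\le\lambda+\mu+A-G .
\end{equation}

\paragraph{Step 1: $G\ge\kappa H$.}
This is clear if $H=X$. Otherwise $H=\tilde N_z>0$ for some $z\in\cY$. Then $M_s\ge w_{s,z}\ge(1-\psi_s(z))H$ for every $s$, and \eqref{eq:kappa} applies.

\paragraph{Step 2: $A\le\rho G+(\eta+\mu/k)H$.}
If $h$ vanishes on $\cY_0$, then $A\le\eta H$ because $\lambda\pi_z\le\nu_z$, and we are done since $G\ge0$.

Suppose instead that $h(z_0)>0$ for some $z_0\in\cY_0$. We claim that $M_s\ge-H/k$ for every $s$. If this failed for some $s$, each $z\in\cY$ with $h(z)>0$ would satisfy
\[
h(\phi_s(z))\ge h(z)-w_{s,z}>h(z)+H/k .
\]
Applying this $k$ times from $z_0$ would give $h(\phi_s^k(z_0))>H$, which is impossible.

Thus $w_{s,z}\le\max\{M_s,0\}\le M_s+H/k$ for $z\in\cY_0$, while $w_{s,z}\le H$ for all $z$. Multiply \eqref{eq:flow} by $h(z)$ and sum over $z$. All sums converge absolutely, and we get
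\[
A=\sum_{s,z}\nu_{s,z}w_{s,z}\le\rho\sum_s\mu_s\Big(M_s+\frac Hk\Big)+\eta H\le\rho G+\Big(\eta+\frac\mu k\Big)H .
\]

\paragraph{Step 3: emptying.}
By \eqref{eq:drift} and Steps 1 and 2, $QL\le\lambda+\mu-\gamma H$. The total number $n$ of tasks is at most $(|\cY|+1)H$, so there is an integer $K$ such that $QL\le-1$ whenever $n\ge K$.

A bounded correction handles the remaining states. If $n\ge1$ then $G>0$, so the selected mode has a task for $s_0$, and departures occur at rate at least $d$. With $\theta=d/(\lambda+d)$ and $U=1-\theta^n$, it follows that for $n\ge1$
\[
QU\le\lambda\theta^n(1-\theta)-d\,\theta^{n-1}(1-\theta)=-\lambda\theta^{n+1}.
\]
Choose $B$ with $B\lambda\theta^K\ge\lambda+\mu+1$. Then $V=L+BU$ is non-negative, and $QV\le-1$ in every nonempty state. By Dynkin's formula, the emptying time $\tau$ from any state $x$ satisfies $\mathbb E\min\{\tau,t\}\le V(x)$ for all $t$, so $\mathbb E\tau\le V(x)$. The states with a single task have $V\le\frac12+B$. Hence the empty state is positive recurrent, and a stationary regime exists. \qed

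\end{document}
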